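# A short proof of the eigenvalue theorem for minimal-memory BFGS matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unconstrained optimization; Minimal-memory BFGS; Eigenvalues; Negative curvature direction; Curvilinear search

**Abstract.** We give a short proof of the theorem of Apostolopoulou, Sotiropoulos and Botsaris on the spectrum of the BFGS update of $\theta I$ by a pair $\{s,y\}$. When $s$ and $y$ are independent, the update acts on their span as a $2\times2$ companion matrix, and one sign change locates the eigenvalues. The smallest eigenvalue is then simple, except when $\theta<0<s^Ty$ and $n\ge4$, where the published assertion is false. We also show that the convergence theorem for the associated curvilinear method fails as stated. We recover its conclusion by adding either a safeguard to the search, or a hypothesis that relates the model curvature to the Hessian of a twice continuously differentiable objective.

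## 1. Introduction

This paper concerns methods for the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

in which $f$ has a continuous gradient and $n$ is too large for a matrix to be stored. McCormick [10], Moré and Sorensen [11] and Goldfarb [9] extended Armijo's rule [3] to searches that use a direction of negative curvature. In 2010, Apostolopoulou, Sotiropoulos and Botsaris [1] proposed taking this direction from an L-BFGS matrix [12] built on a single vector pair. Their main result [1, Theorem 3.1] gives the characteristic polynomial of this matrix, and asserts that its smallest eigenvalue is simple when the two vectors are independent. A second result [1, Theorem 5.4] asserts convergence of the method.

The eigenvalues of scaled positive definite updates were studied by Oren and Spedicato [13], and minimal-memory matrices were applied to trust regions in [2]. The proof in [1] obtains the polynomial from the BFGS determinant and trace formulas. It then derives simplicity from the interlacing theorem and an argument by contradiction in two cases. Burdakov et al. [6] and Erway and Marcia [8] reduce limited-memory matrices to the span of the stored vectors, using a compact representation and a QR factorization. This gives another derivation of the polynomial [8, Appendix A].

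Our proof uses the same subspace but does not orthogonalize its basis. By the secant equation, $s,y$ is the cyclic basis $s,Bs$, so the coefficients of the polynomial appear as matrix entries. The proof needs no determinant update formula, interlacing theorem or factorization, and its only estimate is the Cauchy–Schwarz inequality. Companion matrices are textbook material, and the secant equation is already used on this plane in [1, Lemma 3.2] to find eigenvectors. Our observation is that they give the whole theorem.

Neither theorem of [1] is true exactly as printed, so we state the scope of our results.

- We prove the eigenvalue theorem in every case in which it is true. The polynomial formula always holds. Simplicity fails precisely when $\theta<0<s^Ty$ and $n\ge4$, which cannot occur with either scaling recommended in [1, Section 3].
- The convergence theorem fails even for a $C^\infty$ function of two variables, with either of those scalings. We prove the part concerning positive definite iterations under the original hypotheses, and the full conclusion after either of two amendments.

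Section 2 fixes the setting, and Section 3 contains the proof of the main theorem. Section 4 treats the algorithm, Section 5 gives the counterexample to its convergence, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_i$ for the coordinate vectors, and $g_k=\nabla f(x_k)$. The smallest eigenvalue of a symmetric matrix $B$ is $\lambda_1$, and $B>0$ means that $\lambda_1>0$. An eigenvalue is *simple* ("distinct" in [1]) if it has multiplicity one. We set $\operatorname{sgn}(0)=0$.

## 2. Preliminaries

Let $n\ge2$ and $\theta\ne0$, and let $s,y\in\mathbb R^n$ satisfy $s^Ty\ne0$. The *minimal-memory BFGS matrix* is

$$B=\theta I-\theta\frac{ss^T}{s^Ts}+\frac{yy^T}{s^Ty}.\tag{2.1}$$

Put

$$a=\frac{s^Ty}{s^Ts},\qquad b=\frac{y^Ty}{s^Ty},\qquad q(\lambda)=\lambda^2-(\theta+b)\lambda+\theta a.$$

The two standard scalings are $\theta=b$ and the Barzilai–Borwein choice $\theta=a$ [4]. Both have the sign of $s^Ty$.

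The following hypotheses are those of [1]. They are needed only in Sections 4 and 5.

**Assumption 2.1.** *The set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is compact, and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable on an open set $\mathscr B\supset\Omega$.*

**Assumption 2.2.** *The matrices generated by the algorithm satisfy $\|B_k\|\le M$ for some constant $M$.*

## 3. Properties of the approximate Hessian

**Theorem 3.1.** *The matrix (2.1) has characteristic polynomial*

$$\det(\lambda I-B)=(\lambda-\theta)^{n-2}q(\lambda).\tag{3.1}$$

*If $s$ and $y$ are linearly independent, then $\lambda_1$ is simple unless $\theta<0<s^Ty$ and $n\ge4$. In that exceptional case, $\lambda_1=\theta$ has multiplicity $n-2$.*

**Proof.** From (2.1),

$$Bs=y,\qquad By=-\theta a\,s+(\theta+b)\,y,\qquad Bz=\theta z\quad\text{for }z\perp s,y.\tag{3.2}$$

If $s$ and $y$ are dependent, then $y=as$ and $b=a$. Thus $q(\lambda)=(\lambda-\theta)(\lambda-a)$, while $B$ acts as $a$ on $s$ and as $\theta$ on $s^\perp$. This gives (3.1).

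If they are independent, complete $s,y$ by a basis of $\{s,y\}^\perp$. In this basis $B$ is represented by

$$\begin{pmatrix}0&-\theta a\\ 1&\theta+b\end{pmatrix}\oplus\theta I_{n-2},$$

which again gives (3.1). The strict Cauchy–Schwarz inequality reads $a^2<ab$, so

$$q(0)\,q(\theta)=\theta^2(a^2-ab)<0.$$

Hence $q$ has one root $\xi$ strictly between $0$ and $\theta$, and one root $\xi'$ outside the closed interval with these endpoints. Both are simple eigenvalues of $B$, so $\lambda_1$ is simple whenever one of them lies below $\theta$.

If $\theta>0$, then $\xi<\theta$. If $\theta<0$, then $\xi<0$, and $\xi\xi'=\theta a$ shows that $\xi'$ has the sign of $a$. For $a<0$ this forces $\xi'<\theta$. For $a>0$ both roots exceed $\theta$, so $\lambda_1=\xi$ when $n=2$, and $\lambda_1=\theta$ with multiplicity $n-2$ when $n\ge3$. □

The exceptional case is allowed in [1], where $\theta$ is any nonzero number. For example, $n=4$, $\theta=-1$, $s=e_1$ and $y=e_1+e_2$ give the eigenvalues $-1,\,-1,\,(1\pm\sqrt5)/2$.

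The eigenvectors also follow from (3.2).

**Corollary 3.2.** *Let $s$ and $y$ be linearly independent, and let $\xi,\xi'$ be the roots of $q$ in either order. Then $y-\xi's$ spans the eigenspace of $\xi$.*

**Proof.** The vector is nonzero, $\xi$ is simple, and

$$B(y-\xi's)=-\xi\xi's+(\xi+\xi')y-\xi'y=\xi(y-\xi's).\qquad\square$$

## 4. The algorithm

We write the two searches of [1, Algorithm 5.1] as one. In terms of the step size $\alpha$ used there, $t=\alpha$ on the line and $t=\alpha^2$ on the curve.

**Algorithm 4.1.** Curvilinear memoryless BFGS

*Step 1:* Choose $x_0$, $B_0=\theta_0I$ with $\theta_0\ne0$, constants $\mu,\eta,\beta\in(0,1)$ and $0<\sigma_1<\sigma_2<1$. Set $k=0$.

*Step 2:* Stop if $g_k=0$. If $B_k>0$, set $p_k=-B_k^{-1}g_k$, $d_k=0$ and $c_k=\mu$. Otherwise take a unit eigenvector $u_k$ for the smallest eigenvalue of $B_k$, and set $p_k=-g_k$, $d_k=-\operatorname{sgn}(u_k^Tg_k)u_k$ and $c_k=\eta$.

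*Step 3:* Let $\Delta_k=-g_k^Tp_k-\frac12d_k^TB_kd_k$. Starting from $t=1$, reduce $t$ until

$$f(x_k+tp_k+\sqrt t\,d_k)-f(x_k)\le-c_kt\Delta_k.\tag{4.1}$$

Each reduction multiplies $t$ by a factor in $[\sigma_1,\sigma_2]$ if $B_k>0$, and by $\beta^2$ otherwise. Call the accepted value $t_k$.

*Step 4:* Set $x_{k+1}=x_k+t_kp_k+\sqrt{t_k}\,d_k$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

*Step 5:* If $|s_k^Ty_k|>10^{-6}\|s_k\|\|y_k\|$, form $B_{k+1}$ by (2.1) from $s_k,y_k$ and some $\theta_{k+1}\ne0$. Otherwise keep $B_{k+1}=B_k$. Increase $k$ and return to Step 2.

The base of the powers in the curvilinear search is printed as $1$ in [1], which would allow no reduction. We read it as a fixed $\beta<1$, in agreement with the convergence argument there.

Step 3 always terminates. If $d_k=0$, the left side of (4.1) is $-t\Delta_k+o(t)$ with $\Delta_k>0$. If $d_k\ne0$, it is $\sqrt t\,g_k^Td_k+o(\sqrt t)$ with $g_k^Td_k<0$.

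Theorem 5.4 of [1] asserts that Assumptions 2.1 and 2.2, together with boundedness of the directions, imply

$$g_k\to0\qquad\text{and}\qquad d_k^TB_kd_k\to0.\tag{4.2}$$

Its proof puts $B_k$ in place of the Hessian in a Taylor expansion, after equation (5.10) of [1]. Section 5 shows that this gap cannot be closed under those hypotheses alone.

The next theorem gives corrected versions. Its proof is the classical argument based on the last rejected step; see [5,11], and [7] for a recent version for curve searches. Reverting to a gradient step, as in part (ii), is a standard safeguard.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and suppose that the algorithm generates an infinite sequence with $\{p_k\}$ bounded.*

(i) *Along any infinite set of iterations with $d_k=0$, we have $g_k\to0$. This covers the iterations with $B_k>0$.*

(ii) *Fix $\bar t\in(0,1)$, and modify Step 3 so that $d_k$ is reset to zero, also in $\Delta_k$, before any value $t<\bar t$ is tested. Then (4.2) holds, where $d_k$ is the direction finally used.*

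(iii) *For the unmodified algorithm, (4.2) holds if $f$ is twice continuously differentiable on $\mathscr B$ and, for some $\nu\in(\eta,1]$,*

$$\limsup_{k\to\infty}\,d_k^T\big(\nabla^2f(x_k)-\nu B_k\big)d_k\le0.\tag{4.3}$$

**Proof.** By Step 2 and Assumption 2.2,

$$\Delta_k\ge\min\{1,1/M\}\,\|g_k\|^2+\tfrac12|d_k^TB_kd_k|.$$

It therefore suffices to show that $\Delta_k\to0$ along the iterations in question. Suppose instead that $\Delta_k\ge\delta>0$ on an infinite set $K$ of them.

By (4.1), the iterates stay in $\Omega$ and $\sum t_k\Delta_k<\infty$, so $t_k\to0$ on $K$. For large $k\in K$ there is thus a last rejected value $\tau_k$, and $\tau_k\le t_k/\min\{\sigma_1,\beta^2\}\to0$. Rejection means that

$$D_k:=\frac{f(x_k+\tau_kp_k+\sqrt{\tau_k}\,d_k)-f(x_k)}{\tau_k}>-c_k\Delta_k.\tag{4.4}$$

In case (ii), $\tau_k<\bar t$ eventually, so this rejection takes place with $d_k=0$.

The rejected steps tend to zero. Their segments therefore eventually lie in a fixed compact neighbourhood of $\Omega$ inside $\mathscr B$, on which the derivatives used below are uniformly continuous.

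If $d_k=0$ for infinitely many $k\in K$, the mean value theorem gives $D_k=g_k^Tp_k+o(1)=-\Delta_k+o(1)$ along these indices. This contradicts (4.4), since $(1-c_k)\Delta_k\ge(1-\max\{\mu,\eta\})\delta$. Parts (i) and (ii) follow.

In case (iii) we may now assume that $d_k\ne0$, and hence $c_k=\eta$, on $K$. Taylor's theorem, (4.3) and the inequalities $g_k^Td_k\le0$, $g_k^Tp_k\le0$ give

$$D_k\le g_k^Tp_k+\tfrac12d_k^T\nabla^2f(x_k)d_k+o(1)\le-\nu\Delta_k+o(1).$$

Since $\nu>\eta$, this also contradicts (4.4). □

## 5. A counterexample

In the following example, the first update records a very negative curvature and every later update is skipped. The search then accepts only steps too short to approach a stationary point.

**Proposition 5.1.** *Fix any parameters in Algorithm 4.1, with $B_0=I$ and either scaling $\theta=a$ or $\theta=b$. There exist $f\in C^\infty(\mathbb R^2)$ and $x_0$ for which the algorithm generates an infinite sequence, Assumptions 2.1 and 2.2 hold, the directions are bounded, and both limits in (4.2) fail.*

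**Proof.** Put $\varepsilon=10^{-6}$ and $G=1+2/\varepsilon$, and define $L$ by

$$\eta L/2=(1+G)^2+2G/\varepsilon.\tag{5.1}$$

*The matrix.* Choose $s,y\in\mathbb R^2$ at angle $3\pi/4$, with $\|y\|=\sqrt2L\|s\|$ and $\|y-s\|=1$. Then $a=-L$ and $b=-2L$. Let $B$ be given by (2.1). Its eigenvalues have negative sum and positive product, so both are negative. The proof of Theorem 3.1 shows that $\lambda_1$ is simple and $\lambda_1<\theta\le-L$.

By Corollary 3.2, $y-s$ is not an eigenvector. After an orthogonal transformation of $s$ and $y$, we may therefore assume that

$$B=\operatorname{diag}(\lambda_1,\lambda_2),\qquad y-s=(\delta_1,\gamma_1)^T,\qquad0<\delta_1,\gamma_1<1.$$

The point $x_0=-s=(I-B)^{-1}(y-s)$ has positive coordinates and norm less than one.

*The function.* Let $Q=[-G-1,0]^2$ and

$$h(v,w)=\delta_1v+\gamma_1w+\tfrac12\varepsilon v^2-vw.$$

Since $x_0\notin Q$, a partition of unity provides a smooth $f$ that equals $h$ near $Q$, equals $1+x_0^T(x-x_0)$ near $x_0$, and equals $\|x\|^2$ outside a large disc. Assumption 2.1 holds.

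We have $g_0=x_0$ and $f(0)-f(x_0)=-1\le-\mu\|g_0\|^2$, so the first search accepts $t=1$. Hence $x_1=0$, $s_0=s$ and $y_0=y$. This pair passes the test in Step 5, and $B_1=B$.

*The later iterates.* Write $(\delta,\gamma)=(\delta_1+\varepsilon v-w,\ \gamma_1-v)$ for the gradient of $h$, and define

$$T=\{(v,w)\mid\varepsilon v/2\le w\le0,\ \delta>0\}.$$

On $T$ we have $v\le0$ and $0<\delta\le\delta_1+\varepsilon v/2$. It follows that

$$-2/\varepsilon<v\le0,\qquad-1<w\le0,\qquad0<\delta\le1,\qquad\gamma_1\le\gamma\le G.\tag{5.2}$$

We show by induction that $x_k\in T$ and $B_k=B$ for all $k\ge1$. This holds for $k=1$. If it holds for $k$, then $d_k=-e_1$ and $\Delta_k\ge L/2$. With $\alpha=\sqrt t\in(0,1]$, the trial step is $-(\rho,\omega)^T$, where

$$\rho=\alpha+\alpha^2\delta\in[\alpha,2\alpha],\qquad\omega=\alpha^2\gamma\in(0,G\alpha^2].$$

By (5.2), every trial point lies in $Q$. The change in $f$ is therefore

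$$-\delta\rho-\gamma\omega+\tfrac12\varepsilon\rho^2-\rho\omega\ \ge\ -\alpha\delta-\alpha^2(\delta^2+\gamma^2+2\gamma)\ \ge\ -\alpha\delta-\alpha^2(1+G)^2.$$

Acceptance requires this change to be at most $-\alpha^2\eta L/2$. By (5.1), the accepted step satisfies

$$\alpha\le\frac{\varepsilon\delta}{2G},\qquad\text{and hence}\qquad0<\omega\le\frac{\varepsilon\rho}{2}.$$

The bounds on $\omega$ preserve the inequalities $\varepsilon v/2\le w\le0$. The new value of $\delta$ is $\delta-\varepsilon\rho+\omega>\delta-2\varepsilon\alpha>0$. Thus $x_{k+1}\in T$.

Moreover, $s_k=-(\rho,\omega)^T$ and $y_k=(\omega-\varepsilon\rho,\ \rho)^T$, so

$$0\le s_k^Ty_k=\varepsilon\rho^2-2\rho\omega\le\varepsilon\rho^2\le10^{-6}\|s_k\|\|y_k\|.$$

The update is skipped and $B_{k+1}=B$, which completes the induction.

The matrices are therefore bounded, and so are the directions, by (5.2). However, $\|g_k\|\ge\gamma_1>0$ and $d_k^TB_kd_k=\lambda_1<-L$ for every $k\ge1$. □

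## 6. Conclusions

The three identities (3.2) give the characteristic polynomial and the eigenvectors of a minimal-memory BFGS matrix. For independent $s$ and $y$, the sign change $q(0)q(\theta)<0$ then determines exactly when the smallest eigenvalue is simple.

Bounded matrices and directions do not ensure convergence of the curvilinear method, because a stored pair can greatly overstate the negative curvature at the current point. The safeguard of Theorem 4.2(ii) restores convergence under the original hypotheses. For twice continuously differentiable objectives, condition (4.3) does so without changing the algorithm.
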